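# A Short Proof of the Error Bound for Projection Particle Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Azimi-Sadjadi and Krishnaprasad bounded the error of the projection particle filter for a smooth diffusion whose conditional density and Bayes update stay close to a compact convex part of an exponential family. We give a short proof of their bound, with the same rates and the same unbounded test functions. It needs one lemma, proved by differentiating along a line segment. We make explicit two conditions that the original argument leaves unstated: the parameter is fitted within the compact set, where the closeness hypothesis applies to it, and the integrals in the hypotheses are finite on a neighborhood of that set. An example shows that neither can be omitted if the constants are to be independent of the observation function. Convergence when the conditional density lies in the compact part of the family follows as a corollary.

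## 1 Introduction

A nonlinear filter computes the conditional density of a hidden state from noisy observations. This density rarely has a finite dimensional description, so in practice it is approximated. Projection filtering [1] confines it to a parametric family, and particle filtering [2][3] represents it by a random sample.

The projection particle filter of Azimi-Sadjadi and Krishnaprasad [4] combines the two methods. It moves $N$ particles by a numerical scheme of step $h$, fits an exponential density to them, and applies Bayes' rule to the fit. The main result of [4] is its Theorem 4. It says that if the true density and its Bayes update are within $\epsilon$ of the family, then one cycle turns an error $\delta$ into an error of order $\delta+\epsilon+h^2+N^{-1/2}$.

We know of no proof of this theorem other than that of its authors. Under different hypotheses, related bounds are given in [5] for a version of the filter used in control, in [6] for particle filters with mixture fits, and in [7] for the Gaussian projected filter. A general theory of the propagation of local errors is developed in [8].

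In [4] the Bayes step is treated as a quotient. Its numerator and denominator are bounded separately and then recombined, which takes Facts 2 and 3, the three parts of Lemma 2, and a further chain of inequalities. Here no quotient is estimated. The approximate Bayes step translates the natural parameter, so it carries the segment between the ideal and the fitted parameter to a segment of the same length. One covariance identity, integrated along each of these segments, controls both the fit and the update. The argument also covers the exact case, which has a separate proof in [4].

The translation property is classical [1][9], and [4] uses it in the exact case. Our splitting of the prediction error into four terms follows [4]. The optimality and truncation arguments are standard devices. We use none of the lemmas of [4]. Like that paper, we quote Milstein's estimates for the numerical scheme.

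Section 2 sets up the problem. Section 3 describes the filter and the hypotheses, including two conditions, (C1) and (C2), that are not written in the statement in [4]. Section 4 contains the whole proof. Section 5 treats the exact case and shows why (C1) and (C2) are needed.

## 2 Problem Setup

On a finite interval $[0,T]$, consider the state and observation equations

$$
dx_t=f_t(x_t)\,dt+G_t(x_t)\,dw_t,\qquad y_n=\mathbf h_n(x_{n\tau})+v_n. \tag{1}
$$

The standard Brownian motion $w$, the noises $v_n\sim\mathcal N(0,R_n)$ and $x_0$ are independent. Each $R_n$ is invertible, and $x_0$ has moments of all orders. As in [4], we assume the following, uniformly in $t$.

**A 1 [Local Lipschitz continuity]** *The functions $f_t$ and $G_tG_t^T$ are locally Lipschitz.*

**A 2 [Non-explosion]** *Both $x^Tf_t(x)$ and $\operatorname{trace}(G_tG_t^T)(x)$ are at most a constant times $1+\|x\|^2$.*

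Every moment of $x_t$ is then bounded on $[0,T]$.

For a density $q$ and a positive function $\Psi$, write

$$q(u)=\int u\,q\,dx,\qquad \Psi\cdot q=\Psi q/q(\Psi).$$

The state is assumed to have a conditional density $p_t$ given the observations up to time $t$. Its values just before and just after the $n$th observation are denoted by $p_{n^-}$ and $p_n$. If $P$ is the transition operator of the state from $n\tau$ to $(n+1)\tau$, then

$$p_{(n+1)^-}(u)=p_n(Pu),\qquad p_n=\Psi_n\cdot p_{n^-},$$

where $\Psi_n(x)=\exp\big(-\tfrac12(y_n-\mathbf h_n(x))^TR_n^{-1}(y_n-\mathbf h_n(x))\big)\le1$.

**Definition 1** *Fix $k>0$ and $\kappa\ge0$, and let $V(x)=k(1+\|x\|^\kappa)$. The class $\mathcal F_{k\kappa}$ consists of the measurable scalar or vector functions $u$ with $\|u\|\le V$. For random densities $q,q'$, put*

$$d(q,q')=\sup_{u\in\mathcal F_{k\kappa}}\tilde E\,\|q(u)-q'(u)\|,$$

*where $\tilde E$ averages over both the observations and the simulation.*

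The function $d$ satisfies the triangle inequality.

## 3 The Projection Particle Filter for an Exponential Family

**Definition 2** *Let $c\in\mathcal F_{k\kappa}$ take values in $\mathbb R^p$. Whenever $\Upsilon(\theta)=\log\int e^{\theta^Tc}dx$ is finite, put $\pi_\theta=\exp(\theta^Tc-\Upsilon(\theta))$. The exponential family is $\{\pi_\theta:\theta\in\Theta\}$, where $\Theta$ is an open set on which $\Upsilon$ is finite and the Fisher matrix $g(\theta)=\operatorname{Cov}_\theta(c,c)$ is positive definite.*

Fix a compact convex set $\Theta^*\subset\Theta$. The two closeness hypotheses of [4] are as follows. In both, $\theta_t^*$ and $\alpha_n$ may depend on the observations.

**A 3** *For each $t$ there is $\theta_t^*\in\Theta^*$ with $d(p_t,\pi_{\theta^*_t})\le\epsilon$.*

**A 4** *For each $n$ there is a vector $\alpha_n$ such that $\theta^*_{n^-}+\alpha_n\in\Theta^*$ and*

$$
d(\Psi_n\cdot\pi_\theta,\ \pi_{\theta+\alpha_n})\le\epsilon\quad(\theta\in\Theta^*),\qquad d(\pi_{\theta^*_{n^-}+\alpha_n},\ p_n)\le\epsilon .
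$$

In [4], (A4) is phrased with a substitute likelihood $\Psi_n^*$, which is observed there to be proportional to $e^{\alpha_n^Tc}$. We have only written $\Psi_n^*\cdot\pi_\theta$ as $\pi_{\theta+\alpha_n}$. As in the theorem and proof in [4], the same $\theta_t^*$ and $\epsilon$ serve for all test functions.

The particles are moved by Milstein's second order weak scheme, with a step $h$ dividing $\tau$. Let $g^r$ be the columns of $G$, let $\Lambda_r=(g^r)^T\nabla$, and let $\mathcal L$ be $\partial_t$ plus the generator of the state. One step of the scheme is

$$
x\mapsto x+h^{1/2}\sum_r g^r\xi^r+h\Big(f+\sum_{i,r}\Lambda_ig^r\,\xi^{ir}\Big)+\frac{h^{3/2}}2\sum_r(\mathcal Lg^r+\Lambda_rf)\xi^r+\frac{h^2}2\mathcal Lf. \tag{2}
$$

The $\xi^r$ take the values $0,\pm\sqrt3$ with probabilities $\frac23,\frac16,\frac16$, and the $\zeta^r$ are fair signs, all independent. Also $\xi^{ir}=\frac12(\xi^i\xi^r\pm\zeta^i\zeta^r)$, with the plus sign exactly when $i<r$. Let $\hat P$ be the transition operator of this scheme from $n\tau$ to $(n+1)\tau$.

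**Algorithm 1** *Projection particle filter [4]. Start from $q_0=p_0$ and repeat for $n=0,1,\dots$*

- *Step 1. Sample. Draw $x^1,\dots,x^N$ independently from $q_n$.*
- *Step 2. Move. Advance them independently by (2) to $\hat x^1,\dots,\hat x^N$, and put $s=\frac1N\sum_ic(\hat x^i)$.*
- *Step 3. Fit. Let $\hat\theta_{(n+1)^-}$ maximize the log likelihood $\theta^Ts-\Upsilon(\theta)$.*
- *Step 4. Update. Put $q_{n+1}=\Psi_{n+1}\cdot\pi_{\hat\theta_{(n+1)^-}}$.*

The density $q_n$ need not belong to the family. In [4], $q_n(u)$ is written $E_{\hat\theta_n}u$.

Two points left open in [4] must be fixed.

**C 1** *The maximum in Step 3 is taken over $\Theta^*$, and the first inequality of (A4) applies to the random parameter $\theta=\hat\theta_{n^-}$.*

The proof in [4] uses the fitted parameter in this way: it inserts it into (A4) and into estimates stated only on $\Theta^*$. Whenever the unrestricted maximizer lies in $\Theta^*$, it coincides with ours.

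**C 2** *Almost surely, $\int Ve^{\theta^Tc}dx$ and $\int Ve^{(\theta+\alpha_n)^Tc}dx$ are finite for all $\theta\in\Theta$.*

This says that the expectations in (A3) and (A4) exist throughout the family. No bound on them is assumed, and $\Theta$ may be any fixed neighborhood of $\Theta^*$, however small. If $\Psi_n^*$ is bounded in $x$, as $\Psi_n$ is, the second integral is finite whenever the first is.

We quote two standard results. The first holds because a Laplace transform is smooth, and may be differentiated under the integral sign, on any open set where it is finite [10, Chapter 2].

**Fact 1** *Let $D$ be the interior of $\{\theta:\int Ve^{\theta^Tc}dx<\infty\}$. On $D$ we have $\nabla\Upsilon(\theta)=\pi_\theta(c)$, and $\pi_\theta(V\|c-\pi_\theta(c)\|)$ is locally bounded. For $u\in\mathcal F_{k\kappa}$ and $\theta+t\Delta\in D$,*

$$\frac d{dt}\,\pi_{\theta+t\Delta}(u)=\operatorname{Cov}_{\theta+t\Delta}(u,\Delta^Tc). \tag{3}$$

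The second consists of the moment bound and the weak error bound for (2), with the dependence on the starting point displayed.

**Theorem 1 [Milstein [11, §9]]** *Let $f$ and the $g^r$ be Lipschitz in $x$, with derivatives of polynomial growth up to a sufficiently high order. Let $\Lambda_ig^r$, $\mathcal Lg^r$, $\Lambda_rf$ and $\mathcal Lf$ grow at most linearly, and let $c$ and its derivatives up to order six grow at most polynomially. Then, uniformly in $h$ and $n$, the scheme started at $x$ has $2j$th moment at most $B_j(1+\|x\|^{2j})$ for each integer $j\ge1$, and*

$$\|\hat Pc-Pc\|\le Wh^2 \tag{4}$$

*for a function $W$ of polynomial growth.*

Both estimates are also used in [4], where the theorem is quoted with (A1) in place of Milstein's Lipschitz condition. Only its conclusions enter our proof. Since $\|c\|\le V$, the moment bound and Jensen's inequality give a constant $B$ with

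$$\hat P\|c\|^2\le B^2V^2,\qquad\text{and hence}\qquad \hat P\|c\|\le BV. \tag{5}$$

## 4 The Error Bound for Projection Particle Filtering

Let $\vartheta>0$ be the minimum over $\Theta^*$ of the least eigenvalue of $g(\theta)$. The following deterministic lemma handles both the fit and the update.

**Lemma 1** *Suppose that $\Theta\subset D$. There is a constant $L$, depending only on $c,V,\Theta,\Theta^*$, with the following property. Let $\theta^*$ and $\theta^*+\alpha$ lie in $\Theta^*$, and let $\Theta+\alpha\subset D$. Let $s\in\mathbb R^p$, and let $\hat\theta$ maximize $\theta^Ts-\Upsilon(\theta)$ over $\Theta^*$. Then, for all $u\in\mathcal F_{k\kappa}$,*

$$
\|\pi_{\hat\theta+\alpha}(u)-\pi_{\theta^*+\alpha}(u)\|\ \le\ L\,\|\hat\theta-\theta^*\|\ \le\ \frac L\vartheta\,\|s-\pi_{\theta^*}(c)\|. \tag{6}
$$

**Proof:** Choose $\rho>0$ so that $\Theta$ contains the $\rho$-neighborhood of $\Theta^*$. Then $\Theta^*+\alpha$ lies in

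$$K=\Big\{\theta:\ \operatorname{dist}(\theta,\mathbb R^p\setminus D)\ge\rho,\ \ \|\theta\|\le3\max_{\theta'\in\Theta^*}\|\theta'\|\Big\}.$$

This is a compact subset of $D$ that does not depend on $\alpha$. Put $L=\sup_{\theta\in K}\pi_\theta(V\|c-\pi_\theta(c)\|)$ and $\Delta=\hat\theta-\theta^*$. Integrating (3) along the segment from $\theta^*+\alpha$ to $\hat\theta+\alpha$ gives the first inequality.

Integrating (3) with $u=c$ along the segment from $\theta^*$ to $\hat\theta$ gives

$$\vartheta\|\Delta\|^2\le\Delta^T\big(\pi_{\hat\theta}(c)-\pi_{\theta^*}(c)\big)\le\Delta^T\big(s-\pi_{\theta^*}(c)\big).$$

The last step holds because the log likelihood on this segment is largest at $\hat\theta$, so its derivative there, $\Delta^T(s-\pi_{\hat\theta}(c))$, is nonnegative. The Cauchy–Schwarz inequality finishes the proof. $\diamond$

We now follow one cycle of the algorithm, and record the outcome as Theorem 2. Put $e_n=d(q_n,p_n)$, and abbreviate $\theta^*=\theta^*_{(n+1)^-}$, $\hat\theta=\hat\theta_{(n+1)^-}$, $\alpha=\alpha_{n+1}$ and $C=L/\vartheta$. Let $m$ bound both $E\,W(x_t)$ and $E\,V(x_t)^2$ on $[0,T]$. By the tower property, $m$ also bounds $\tilde Ep_n(W)$ and $\tilde Ep_n(V^2)$.

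Pass from $q_{n+1}$ to $\pi_{\hat\theta+\alpha}$, then to $\pi_{\theta^*+\alpha}$, and then to $p_{n+1}$. The first and last steps each cost at most $\epsilon$, by (A4) and (C1). Lemma 1 applies to the middle step, by (C2). Thus

$$e_{n+1}\le2\epsilon+C\,\tilde E\|s-\pi_{\theta^*}(c)\|. \tag{7}$$

Next write

$$
s-\pi_{\theta^*}(c)=\big[s-q_n(\hat Pc)\big]+(q_n-p_n)(\hat Pc)+p_n(\hat Pc-Pc)+(p_{(n+1)^-}-\pi_{\theta^*})(c).
$$

By (5), (4) and (A3), the last three terms have expected norms at most $Be_n$, $mh^2$ and $\epsilon$, respectively.

Given $q_n$, the first term is a centered mean of $N$ independent vectors. In [4] their variance is taken to be bounded. A truncation makes this unnecessary. Let

$$u_N=\min(V,\ V^2/\sqrt N)\in\mathcal F_{k\kappa},$$

and split $c(\hat x^i)$ into its parts on the events $V(x^i)\le\sqrt N$ and $V(x^i)>\sqrt N$. By (5), the first part has conditional second moment at most $B^2\sqrt N\,q_n(u_N)$, and the second has conditional mean norm at most $Bq_n(u_N)$. Therefore

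$$
\tilde E\big[\|s-q_n(\hat Pc)\|\ \big|\ q_n\big]\le B\sqrt{q_n(u_N)N^{-1/2}}+2Bq_n(u_N)\le3Bq_n(u_N)+BN^{-1/2}.
$$

Moreover, $\tilde Eq_n(u_N)\le e_n+\tilde Ep_n(u_N)\le e_n+mN^{-1/2}$. Adding the four terms gives

$$\tilde E\|s-\pi_{\theta^*}(c)\|\le4Be_n+\epsilon+mh^2+B(1+3m)N^{-1/2}. \tag{8}$$

Finally, (A3) shows that $e_j$ and $d(q_j,\pi_{\theta_j^*})$ differ by at most $\epsilon$ for every $j$. Substituting (8) into (7) therefore proves the following theorem, which is Theorem 4 of [4] with (C1) and (C2) made explicit.

**Theorem 2** *For system (1) and the family of Definition 2, assume (A1)–(A4), (C1), (C2) and the conditions of Theorem 1. Let $(n+1)\tau\le T$. If the output of Algorithm 1 satisfies*

$$\tilde E\|q_n(u)-\pi_{\theta^*_n}(u)\|\le\delta\qquad\text{for all }u\in\mathcal F_{k\kappa},$$

*then, for all $u\in\mathcal F_{k\kappa}$,*

$$\tilde E\|q_{n+1}(u)-\pi_{\theta^*_{n+1}}(u)\|\le\iota_1\delta+\iota_2\epsilon+\iota_3h^2+\iota_4N^{-1/2},$$

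*where*

$$\iota_1=4BC,\qquad\iota_2=3+C+4BC,\qquad\iota_3=Cm,\qquad\iota_4=BC(1+3m).$$

*These constants do not depend on $n,\delta,\epsilon,h,N$, on the observations, or on $\mathbf h_n$ and $R_n$.*

Induction gives the finite horizon bound of [4]. With $\delta_0=d(q_0,\pi_{\theta_0^*})$ and $n\tau\le T$,

$$d(q_n,\pi_{\theta_n^*})\le\iota_1^n\delta_0+\sum_{i=0}^{n-1}\iota_1^i\big(\iota_2\epsilon+\iota_3h^2+\iota_4N^{-1/2}\big). \tag{9}$$

## 5 The Exact Case and the Role of the Assumptions

Nothing in this section is needed for Theorem 2.

### 5.1 Conditional Densities in the Family

**Corollary 1** *Assume (A1), (A2) and the conditions of Theorem 1. Suppose that $p_t=\pi_{\theta_t}$ with $\theta_t\in\Theta^*$ for all $t$, and that Step 3 maximizes over $\Theta^*$. Then $q_n=\pi_{\hat\theta_n}$ for some $\hat\theta_n$, and there are constants $l_1,l_2$, which may depend on $T$, such that*

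$$\tilde E\|\hat\theta_n-\theta_n\|\le l_1h^2+l_2N^{-1/2},\qquad n\tau\le T.$$

**Proof:** We have $\Psi_n\propto p_n/p_{n^-}\propto e^{\alpha_n^Tc}$, where $\alpha_n=\theta_n-\theta_{n^-}$. So (A3), (A4) and (C1) hold with $\epsilon=0$, and $\hat\theta_n=\hat\theta_{n^-}+\alpha_n$.

For $\theta\in\Theta$, openness of $\Theta$ gives $\pi_\theta/p_0\in L^{1+\eta}(p_0)$ for some $\eta>0$. Since $p_0$ has all moments, Hölder's inequality gives $\pi_\theta(V)<\infty$. As $\Psi_n\le1$, (C2) holds.

Now (9) gives $e_n=O(h^2+N^{-1/2})$. Since $\hat\theta_n-\theta_n=\hat\theta_{n^-}-\theta_{n^-}$, the claim follows from (8) and the second inequality in (6). $\diamond$

This gives Theorem 3 of [4] for a compact parameter set. The statement there says "bounded", but its proof uses compactness. The differential equation for $\theta_t$ and the Lipschitz hypothesis on it are not needed.

### 5.2 Why (C1) and (C2) Are Needed

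Like ours, the constants produced in [4] for the update depend only on the family, $\Theta^*$ and $V$. The following example shows that no such bound holds if the integrals in (C2) are finite only on $\Theta^*$, or if the fit is unrestricted.

Take a scalar state with $f=G=0$ and $R_1=1$. Let $c(x)=-x^2/2$, $V=1+x^2$ and $\Theta^*=[1,3]$, so that $\pi_\theta=\mathcal N(0,1/\theta)$. Fix $N$, and fix $\gamma,a\in(0,1)$. With $\varphi(x)=\frac a2\min(x^2,M)$, put

$$
p_0=(1-\gamma)\pi_3+\gamma\,\mathrm{Unif}[0,b],\qquad
\mathbf h_1(x)=\begin{cases}0,&x\in[0,b],\\ H-\varphi(x)/H,&\text{otherwise.}\end{cases}
$$

Let $\theta^*_t=3$ before the observation. Let $\alpha_1=-a$ if $y_1<H/2$, and $\alpha_1=0$ otherwise. The integrals in (C2) are then finite on $\Theta^*$. We let $b\to0$, then $H\to\infty$, and then $M\to\infty$.

Let $A$ be the event, of probability $\gamma$, that $x_0$ is drawn from the uniform component. For $x\notin[0,b]$ and $H\ge1$, expanding the square gives

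$$\log\Psi_1(x)=\text{const}+\varphi(x)\mathbf 1_{\{x_0\in[0,b]\}}+O_M\big((1+|v_1|)/H\big).$$

Hence $\Psi_1\cdot\pi_\theta-\pi_{\theta+\alpha_1}\to0$ in $V$-weighted total variation, uniformly in $\theta\in\Theta^*$. The true posterior concentrates at $0$ on $A$, and tends to $\pi_3$ off $A$. The $V$-moments of these posteriors are at most $C_Me^{C_M|v_1|}$, so the limits in $b$ and $H$ pass through $\tilde E$. The limit in $M$ is dominated by $Ve^{-(1-a)x^2/2}$.

It follows that $d(p_1,\pi_{3+\alpha_1})$ is at most $\gamma(1+\pi_{3-a}(V))\le5\gamma/2$ in the limit. Also $d(p_0,\pi_3)\le8\gamma/3$ for $b\le1$. Thus (A3), (A4) and the hypothesis on $q_0$ eventually hold with $\epsilon=\delta=3\gamma$.

With probability at least $\beta=\big((1-\gamma)\pi_3(|x|\ge1)\big)^N$, and independently of $(x_0,v_1)$, every particle has modulus at least 1. The fitted parameter is then 1, and on $A$ we have $q_1(x^2)\to1/(1-a)$. By Fatou's lemma,

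$$\liminf d(q_1,\pi_{\theta_1^*})\ge\frac{\gamma\beta}{1-a}-1 .$$

This is unbounded as $a\uparrow1$, while $\delta,\epsilon,h,N$ remain fixed and the moments of $p_0$ remain bounded. So finiteness on $\Theta^*$ alone is not enough. The step of [4] that fails here is the uniform bound in its Lemma 2, since $\pi_1(e^{ax^2/2})=(1-a)^{-1/2}$.

Now take $\Theta^*=[2,3]$ and $\Theta=(1,4)$, so that (C2) holds, but maximize the likelihood over all $\theta>0$. On the same event the fitted parameter is at most 1. Since $(\Psi_1\cdot\pi_\theta)(x^2)$ decreases in $\theta$, the same lower bound holds. So the restriction of the fit in (C1) cannot be dropped either.

## 6 Concluding Remarks

Under the hypotheses of Theorem 2, the analysis of the projection particle filter comes down to two inequalities. Inequality (7) says that, up to $2\epsilon$, the error after an update is controlled by the error in the sample mean of $c$. Inequality (8) splits that error into its sampling, inherited, discretization and modeling parts. As in [4], the resulting bound may grow exponentially with the number of observations. Bounds that are uniform in time rest on stability properties of the filter, such as those studied in [6][8].
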